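# Sharp Sample Complexity of Metric Similarity Analysis for $C^{1,\alpha}$ Neural Representations from Noiseless Random Stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric similarity analysis (MSA) compares two neural representations by integrating the spectral ratio of their pullback metrics over the input manifold. It is defined through Jacobians, yet a recording or a stored activation matrix contains only the responses to finitely many stimuli. Here, we determine how accurately MSA can be estimated from such data. We consider well-conditioned representations of the cube $[0,1]^m$, $m\ge2$, with $\alpha$-Hölder Jacobians, $0<\alpha\le1$, observed without noise at $N$ independent uniform stimuli. The known stability bound for MSA guarantees an error of about $N^{-\alpha/m}$. We show that *i)* the minimax error has exact order $N^{-\alpha(m+1)/m^2}$, whatever the number of neurons, *ii)* averaging the spectral ratio over tangent $k$-planes, $2\le k\le m$, changes this order to $N^{-\alpha(k+1)/(km)}$, and *iii)* no scale-invariant distance between metrics that is a nonzero seminorm to first order admits a faster rate than the case $k=2$. The lower bound for MSA comes from two random representations that have the same law on every hyperplane of inputs, but different MSA distances to the identity.

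## 1 Introduction

Centred kernel alignment (CKA) and representational similarity analysis (RSA) compare two neural systems from their responses to a common list of stimuli [1, 2]. Neither needs a model of how the responses were produced, so both apply equally to brains and to artificial networks.

Cayco-Gajic and Pellegrino [3] showed that these measures can miss large differences in intrinsic geometry. They proposed MSA, which compares the Riemannian metrics that two representations induce on an $m$-dimensional input manifold. The first limitation they list is that MSA needs the network function. From responses alone, one must first fit a model. Their stability proposition then bounds the error in MSA by the Lipschitz error of the fit. With $N$ random stimuli and $\alpha$-Hölder Jacobians, this gives $N^{-\alpha/m}$ up to a logarithm.

Yet MSA is a single number, and it could be much easier to estimate than the Jacobian fields that define it. The squared distance associated with CKA, for instance, can be estimated at a rate that does not depend on the input dimension [4]. We ask how far the guarantee for MSA can be improved.

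The answer depends on the rare places where stimuli cluster. A Jacobian is determined by $m+1$ nearby responses. Among $N$ random stimuli, about $N^{m+1}r^{m^2}$ groups of $m+1$ have diameter at most $r$, so such groups exist down to the scale $r=N^{-(m+1)/m^2}$. This is polynomially smaller than the typical spacing $N^{-1/m}$. **We prove that the optimal error is the Hölder error $r^\alpha$ at this scale**, although only a bounded expected number of groups are so small.

All results concern noiseless responses of well-conditioned $C^{1,\alpha}$ representations of a cube, with $0<\alpha\le 1$. The main ones are:

1. ***The exact rate for MSA.*** From uniform random stimuli, we construct an estimator with error $O(N^{-\alpha(m+1)/m^2})$ and prove a matching lower bound, with no logarithmic gap.
2. ***The best rate over a class of variants.*** We find the exact rate when the spectral ratio is averaged over tangent $k$-planes. The case $k=2$ is optimal among scale-invariant distances that are nonzero seminorms to first order.

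The same arguments answer three questions about the use of MSA:

- ***Fixed stimulus sets.*** In the worst case, random stimuli are polynomially better than every deterministic set, including grids.
- ***Slices.*** Observing whole low-dimensional simplices between random exemplars does not remove the curse of dimensionality.
- ***Other matrix distances.*** Replacing the spectral ratio by the Hilbert metric or the affine-invariant Riemannian metric (AIRM) leaves the rate unchanged.

### Related work

**Estimating representational similarity.** Finite-sample theory exists for shape distances [5] and for the centred kernel distance [4], both of which depend on second moments of the activations. Yavari and Zamani Esfahlani [6] estimate averaged pullback metrics from recordings by finite differences on a grid. They also use the spectral ratio on random subspaces as a baseline, which is close to our Definition 2.4. To our knowledge, the stability proposition of [3] is the only earlier guarantee for estimating MSA, and no lower bound was known.

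**Recovery from random points.** Optimal rates are known for approximating and integrating smooth functions from exact values at random points [7, 8], and for estimating tangent spaces and curvature [9]. Those rates are governed by the typical spacing or by the largest gaps in the sample. Unusually close points are exploited in variance estimation for random-design regression [10–13], and we take that idea from this literature. In our problem there is no noise, and the relevant cluster size is set by the matrix function being integrated.

**Nonsmooth functionals.** Lower bounds from two priors built out of independent bumps are classical, notably in the work of Lepski, Nemirovski and Spokoiny [14]. Priors that match finitely many moments are not enough for exact observations, so we make entire marginal laws coincide. We use Cayley's determinant operator, through the Fourier mechanism that also makes some matrix Radon transforms non-injective [15]. Our estimator combines U-statistics [16] with the telescoping idea of multilevel Monte Carlo [17, 18].

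## 2 Theoretical framework

We first describe the observation model and state the rate for MSA. We then explain the two constructions behind it, and extend the result to other distances. Proofs are in the appendix.

**Representation model.** The input manifold is $\mathcal M=[0,1]^m$, $m\ge2$, with its Euclidean metric. A representation is a $C^1$ map $\varphi:\mathcal M\to\mathbb R^n$ of any width $n\ge m$. It has Jacobian $J(p)$ and pullback metric $G^\varphi(p)=J(p)^\top J(p)$.

Fix $0<\alpha\le1$ and $L\ge2$. Let $\mathcal R$ be the class of representations whose Jacobians have all singular values in $[1/L,L]$ and satisfy
$$\|J(p)-J(p')\|_{\rm op}\le L|p-p'|^\alpha .$$

For symmetric positive definite (SPD) matrices $G,G'$ with generalised eigenvalues $\lambda_{\max}\ge\dots\ge\lambda_{\min}$, the spectral ratio and MSA [3] are
$$d_{\rm SR}(G,G')=1-\sqrt{\lambda_{\min}/\lambda_{\max}},\qquad d_{\rm MSA}(\varphi^1,\varphi^2)=\int_{\mathcal M}d_{\rm SR}\big(G^{\varphi^1}(p),G^{\varphi^2}(p)\big)\,dp .$$
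We write $d_D$ for the same integral with another pseudodistance $D$ in place of $d_{\rm SR}$.

**Definition 2.1 (Minimax error).** Let $p_1,\dots,p_N$ be independent and uniform on $\mathcal M$. An estimator $\hat d$ is any function, possibly randomised, of the data $(p_i,\varphi^1(p_i),\varphi^2(p_i))_{i\le N}$. For a distance $d$ between representations, set
$$\mathcal E_N(d)=\inf_{\hat d}\ \sup_{\varphi^1,\varphi^2\in\mathcal R}\ \mathbb E\,\big|\hat d-d(\varphi^1,\varphi^2)\big| .$$

Throughout, $N$ is sufficiently large. The positive constants $c,C$, and those implied by $\asymp$, may depend on $m$, $\alpha$, $L$ and the distance being estimated. They never depend on $N$ or on the widths.

**Theorem 2.2 (The minimax rate of MSA).** *For $m\ge2$ and $0<\alpha\le1$,*
$$\mathcal E_N(d_{\rm MSA})\asymp N^{-\alpha(m+1)/m^2}.$$
*The lower bound holds even if $\varphi^1$ is known to be the identity.* [Proof: A1.3, A2]

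For two-dimensional inputs and Lipschitz Jacobians, the rate is $N^{-3/4}$, against about $N^{-1/2}$ from the stability bound.

**Representations that agree on every hyperplane.** Bumps hidden in cells without stimuli do not by themselves give the lower bound, since random stimuli reveal how common such bumps are. We need perturbations that are seen by the stimuli and still cannot be told apart.

For $1/r\in\mathbb N$, divide $\mathcal M$ into $r^{-m}$ open cubes of side $r$, called cells. Call a set *$(k,r)$-thin* if its intersection with each cell lies in an affine subspace of dimension at most $k-1$. A set with at most $k$ points per cell is $(k,r)$-thin.

**Theorem 2.3 (Laws on hyperplanes do not determine MSA).** *There are constants $a_+\ne a_-$ and, for each such $r$, random $C^\infty$ representations $\varphi_+,\varphi_-\in\mathcal R$ of width $m$ such that:*

*i) $\varphi_+$ and $\varphi_-$ have the same law on every fixed $(m,r)$-thin set, and in particular on every hyperplane section of $\mathcal M$;*

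*ii) $r^{-\alpha}d_{\rm MSA}(\mathrm{id},\varphi_\pm)\to a_\pm$ in probability as $r\to0$.* [Proof: A1.3]

In each cell the perturbation is linear in a random $(m+1)\times(m+1)$ matrix $\Theta$. The two laws of $\Theta$ differ by the determinant operator $\det(\partial/\partial\Theta)$ applied to a bump function. A hyperplane probes these laws only at Fourier frequencies of rank at most $m$, where the determinant vanishes.

**A multiscale estimator.** Each small simplex of stimuli is mapped to one simplex in each representation, and we can compute the spectral ratio of their two edge Gram matrices. Large simplices are plentiful but biased, while small ones are accurate but rare.

We split the spectral ratio into pieces, where a piece of height $\delta$ has second derivatives of order $1/\delta$. On simplices of size $r$, a symmetry reduces its leading bias from $r^\alpha$ to $r^{2\alpha}/\delta$. Tall, smooth pieces can therefore be estimated from large simplices. The rare small simplices are needed only for low pieces, which contribute little variance.

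**Averaging over tangent planes.** The need for $m+1$ points suggests comparing the metrics on lower-dimensional subspaces.

**Definition 2.4 ($k$-plane MSA).** For $2\le k\le m$, let $Q\in\mathbb R^{m\times k}$ be a uniformly random matrix with orthonormal columns. Set
$$D_k(G,G')=\mathbb E_Q\,d_{\rm SR}(Q^\top GQ,\,Q^\top G'Q),\qquad d_k=d_{D_k}.$$

Thus $d_m=d_{\rm MSA}$. Each $d_k$ inherits from the spectral ratio its boundedness, triangle inequality, and invariance to rescaling and to state-space rotations. For $k<m$, the input metric is used to draw the planes as well as to measure volume.

Moreover, $d_k$ vanishes exactly when $d_{\rm MSA}$ does. Indeed, $D_k(G,G')=0$ makes $G$ and $G'$ proportional on every $k$-plane. Any two vectors share such a plane, so $v^\top Gv/v^\top G'v$ is constant.

**Theorem 2.5 (The minimax rate of $k$-plane MSA).** *For $2\le k\le m$ and $0<\alpha\le1$,*
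$$\mathcal E_N(d_k)\asymp N^{-\alpha(k+1)/(km)} .$$
[Proof: A1.3, A2]

**Limits on other distances.** The authors of [3] suggest trying other SPD distances within MSA. We consider continuous pseudodistances $D$ for which
$$D(I,I+2B)=\nu(B)+o(|B|)\quad\text{as symmetric }B\to0,\tag{1}$$
where $\nu$ is a nonzero seminorm. The spectral ratio, every $D_k$, the Hilbert metric and the AIRM all have this form.

**Theorem 2.6 (Two-plane MSA has the best rate in this class).** *Let $m\ge2$ and $0<\alpha\le1$. If $D$ is a continuous, scale-invariant pseudodistance satisfying (1), then*
$$\mathcal E_N(d_D)\ge c\,N^{-3\alpha/(2m)} .$$
*The choice $D=D_2$ attains this rate.* [Proof: A1.3]

Table 1 restates the rates as numbers of stimuli.

| Distance | Stimuli | Order of $N$ for error $\epsilon$ |
|---|---|---|
| MSA (spectral ratio) | best deterministic set | $\epsilon^{-m/\alpha}$ |
| MSA (spectral ratio, Hilbert or AIRM) | uniform random | $\epsilon^{-m^2/(\alpha(m+1))}$ |
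| $k$-plane MSA | uniform random | $\epsilon^{-mk/(\alpha(k+1))}$ |
| Two-plane MSA | uniform random | $\epsilon^{-2m/(3\alpha)}$ |

**Table 1. Sample complexity over $\mathcal R$ from noiseless responses.** Each entry is both an upper and a lower bound. The first row and the Hilbert and AIRM cases come from Section 3.

## 3 Applications

### 3.1 Comparing random and fixed stimulus sets

Experiments often place their stimuli on a grid. For any such fixed design, the exponent given by the stability bound of [3] cannot be improved.

**Proposition 3.1 (Fixed stimuli).** *For every deterministic set of $N$ stimuli, every estimator of $d_{\rm MSA}$ has worst-case error at least $cN^{-\alpha/m}$ over $\mathcal R$. A regular grid attains this order.* [Proof: A1.3, A2.2]

Random stimuli therefore reduce the worst-case error by a factor of order $N^{\alpha/m^2}$.

### 3.2 Interpolating between exemplars

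For high-dimensional inputs, [3] applies MSA to slices obtained by interpolating a few exemplars. One might hope to pool many slices to recover the MSA distance on the whole manifold.

**Proposition 3.2 (Random slices).** *Let $s\ge1$ and $m\ge2s+2$. Suppose each of $N$ observations reveals both representations on the entire simplex spanned by $s+1$ fresh, independent, uniform points of $\mathcal M$. Then every estimator of $d_{\rm MSA}$ has worst-case error at least $cN^{-\alpha/(m-2s-1)}$ over $\mathcal R$.* [Proof: A1.3]

For triangles of three exemplars and $m\ge6$, error $\epsilon$ requires at least order $\epsilon^{-(m-5)/\alpha}$ complete slices.

### 3.3 Changing the distance between SPD matrices

The two alternatives to the spectral ratio listed in [3] are the Hilbert metric $\log(\lambda_{\max}/\lambda_{\min})$ and the AIRM $(\sum_i\log^2\lambda_i)^{1/2}$. The AIRM is smooth away from $G=G'$, but this does not improve its rate.

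**Proposition 3.3 (Hilbert metric and AIRM).** *For either choice of $D$, with $m\ge2$ and $0<\alpha\le1$, we have $\mathcal E_N(d_D)\asymp N^{-\alpha(m+1)/m^2}$.* [Proof: A1.3, A2]

## 4 Discussion

**Summary.** For well-conditioned $C^{1,\alpha}$ representations of a cube observed without noise at uniform random stimuli, the error exponent for MSA improves from $\alpha/m$ to $\alpha(m+1)/m^2$, and no further. Averaging over tangent two-planes raises it to $3\alpha/(2m)$, which is optimal in the class of Theorem 2.6.

**Limitations.** The results are worst-case rates at fixed $m$, and we do not track how the constants depend on $m$. The estimator needs $\alpha$ and the stimulus coordinates, and we have not evaluated it numerically. The lower bounds persist when independent noise is added to the responses, but the upper bounds are proved only without noise. The lower bounds do not apply when full Jacobians are available, as for a known differentiable network. In that case the Monte Carlo algorithm of [3] has error $O(N^{-1/2})$.

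**Future work.** We leave open the exact rates for smoother representations, for noisy responses, and for the slices of Proposition 3.2. It would also be useful to weaken uniform conditioning to the integrated condition used in the stability bound of [3].

## References

1. Kornblith, S., Norouzi, M., Lee, H., Hinton, G. 2019. Similarity of neural network representations revisited. *ICML*.
2. Kriegeskorte, N., Mur, M., Bandettini, P. A. 2008. Representational similarity analysis: connecting the branches of systems neuroscience. *Frontiers in Systems Neuroscience* **2**.
3. Cayco-Gajic, N. A., Pellegrino, A. 2026. Geometry-aware similarity metrics for neural representations on Riemannian and statistical manifolds. arXiv:2603.28764.
4. Xiong, S., Harvey, S. E., Zavatone-Veth, J., Williams, A. H. 2026. Centered kernel distance: dimension-free error bounds for comparing neural representations. arXiv:2611.33447.
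5. Pospisil, D. A., Larsen, B. W., Harvey, S. E., Williams, A. H. 2024. Estimating shape distances on neural representations with limited samples. *ICLR*.
6. Yavari, A., Zamani Esfahlani, F. 2026. Beyond activation alignment: the geometry of neural sensitivity. arXiv:2605.03222.
7. Krieg, D., Sonnleitner, M. 2020. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.
8. Krieg, D., Novak, E., Sonnleitner, M. 2021. Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055.
9. Aamari, E., Levrard, C. 2019. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics* **47**.
10. Robins, J., Li, L., Tchetgen, E., van der Vaart, A. 2008. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**.
11. Shen, Y., Gao, C., Witten, D., Han, F. 2020. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* **48**.
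12. Aronow, P. M., Lopatto, P. 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
13. Dobriban, E., Mukherjee, R., Robins, J. M., Wang, Z. 2026. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
14. Lepski, O., Nemirovski, A., Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**.
15. Ournycheva, E., Rubin, B. 2004. The Radon transform of functions of matrix argument. arXiv preprint.
16. Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* **19**.
17. Heinrich, S. 1998. Monte Carlo complexity of global solution of integral equations. *Journal of Complexity* **14**.
18. Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* **56**.
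19. Caracciolo, S., Sokal, A. D., Sportiello, A. 2013. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Advances in Applied Mathematics* **50**.

# Appendix

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $A^s=(A+A^\top)/2$. The Jacobian of a vector field is $\nabla u=(\partial_ju_i)_{ij}$.

## A1 Lower bounds

### A1.1 Random fields that agree on affine subspaces

Let $\partial$ be the matrix of operators $\partial_{ij}=\partial/\partial A_{ij}$. A seminorm $\nu$ on $\mathbb R^{m\times m}$ has *depth at least $k$* if some $k\times k$ minor of $\partial$ does not annihilate $\nu$, in the sense of distributions.

**Lemma A1.** *Let $\nu$ have depth at least $k\ge2$. There are random vector fields $u_+,u_-$, taking values in a bounded subset of a finite-dimensional subspace of $C_c^\infty((0,1)^m;\mathbb R^m)$, such that:*

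*i) their restrictions to any affine subspace of dimension at most $k-1$ have the same law;*

*ii) $\mathbb E\int\nu(\nabla u_+)\ne\mathbb E\int\nu(\nabla u_-)$.*

*Proof.* Increasing $k$ strengthens the conclusion. We may therefore assume that all $(k+1)\times(k+1)$ minors of $\partial$, if there are any, annihilate $\nu$.

*Smoothing.* Choose a minor $\Omega=\det(\partial_{i_aj_b})_{a,b=1}^k$ with $\Omega\nu\ne0$. This distribution is homogeneous of degree $1-k\neq0$, so it is not constant. Hence there is a matrix $Z$ with $\partial_Z\Omega\nu\ne0$, where $\partial_Z=\langle Z,\partial\rangle$.

Smooth compactly supported probability densities span the test functions. One of them, $\rho$, therefore has nonzero pairing with $\partial_Z\Omega\nu$. Let $A$ have density $\rho$ and put $\bar\nu(B)=\mathbb E\,\nu(A+B)$. Then $\bar\nu$ is smooth, it is annihilated by all minors of size $k+1$, and
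$$\partial_Z\Omega\bar\nu(0)\ne0 .$$

*A family of fields.* Take $\chi,\chi_0\in C_c^\infty((0,1)^m)$ with $\chi\ge0$, $\chi\not\equiv0$, and $\chi_0=1$ near $\operatorname{supp}\chi$. Put
$$v_0(x)=Zx,\quad v_a(x)=e_{i_a},\qquad \ell_0(x)=1,\quad \ell_b(x)=x_{j_b}\qquad(1\le a,b\le k).$$
For $\Theta\in\mathbb R^{(k+1)\times(k+1)}$, define
$$u_{A,\Theta}(x)=\chi_0(x)Ax+\chi(x)\sum_{a,b=0}^k\Theta_{ab}\,\ell_b(x)v_a(x).$$
With $T_{ab}=\nabla(\chi\ell_bv_a)$, the function
$$\Lambda(\Theta):=\mathbb E_A\int\nu(\nabla u_{A,\Theta})=\text{const}+\int_{\operatorname{supp}\chi}\bar\nu\Big(\sum_{a,b}\Theta_{ab}T_{ab}(x)\Big)dx$$
is smooth. By the chain rule,
$$\det(\partial_\Theta)\Lambda(0)=\int [P_x(\partial)\bar\nu](0)\,dx,\qquad P_x(B)=\det\big(\langle B,T_{ab}(x)\rangle\big)_{a,b=0}^k .$$
The entries of this determinant are
$$\langle B,T_{ab}\rangle=\ell_b\big(\chi\langle B,Z\rangle\mathbf 1_{a=0}+v_a^\top B\nabla\chi\big)+\chi\,v_a^\top B\nabla\ell_b .$$
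Subtract $\ell_b$ times column $0$ from each column $b\ge1$, and then use linearity in column $0$. This gives
$$P_x(B)=\chi^{k+1}\langle B,Z\rangle\det(B_{i_aj_b})_{a,b=1}^k+\chi^k\det(V^\top BW),$$
where $V=[v_0,\dots,v_k]$ and $W=[\nabla\chi,e_{j_1},\dots,e_{j_k}]$. By Cauchy–Binet, the last determinant is a combination of minors of $B$ of size $k+1$, and it is zero if $k=m$. Its differential operator thus annihilates $\bar\nu$, and
$$\det(\partial_\Theta)\Lambda(0)=\partial_Z\Omega\bar\nu(0)\int\chi^{k+1}\ne0 .$$

*The two laws.* Let $\zeta$ be a smooth probability density supported in a ball on which $\det(\partial_\Theta)\Lambda$ does not vanish. Put $w=\det(\partial_\Theta)\zeta$. Integration by parts gives $\int w=0$ and $\int w\Lambda\ne0$. Let $\Theta_\pm$ be independent of $A$, with densities proportional to the positive and negative parts of $w$. These parts have equal mass, so $u_\pm=u_{A,\Theta_\pm}$ satisfy ii).

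On an affine subspace of dimension at most $k-1$, the vectors $(\ell_0(x),\dots,\ell_k(x))^\top$ lie in the column span of one matrix $R\in\mathbb R^{(k+1)\times k}$. The restriction of $u_{A,\Theta}$ is therefore a function of $(A,\Theta R)$. For any $Y\in\mathbb R^{(k+1)\times k}$,
$$\int e^{i\langle Y,\Theta R\rangle}w(\Theta)\,d\Theta=\det(-iYR^\top)\int e^{i\langle YR^\top,\Theta\rangle}\zeta(\Theta)\,d\Theta=0,$$
because $YR^\top$ has rank at most $k$. So $\Theta_+R$ and $\Theta_-R$ have the same characteristic function, which proves i). ∎

### A1.2 Depth of the linearised distances

For a square matrix, let $\operatorname{sp}(A)=\lambda_{\max}(A^s)-\lambda_{\min}(A^s)$. We extend the seminorm in (1) to all matrices by $\nu(A)=\nu(A^s)$. Taylor expansion in the eigenvalues gives (1) with:

- $\nu=\operatorname{sp}$ for the spectral ratio, and $\nu=2\operatorname{sp}$ for the Hilbert metric;
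- $\nu=\nu_k$ for $D_k$, where $\nu_k(A)=\mathbb E_Q\operatorname{sp}(Q^\top AQ)$;
- $\nu(A)=2|A^s|$ for the AIRM.

**Lemma A2.** *Let $2\le k\le m$.*

*a) On $\mathbb R^{k\times k}$, $\det(\partial)\operatorname{sp}\ne0$.*

*b) The seminorm $\nu_k$ has depth at least $k$.*

*c) Every nonzero seminorm that vanishes on skew matrices and on $I$ has depth at least $2$.*

*d) The seminorm $|A^s|$ has depth at least $m$.*

*Proof.* a) The following computation is a special case of the symmetric Cayley identity [19], and we give it directly. Let $A=\operatorname{diag}(a_1,\dots,a_k)$ have a simple eigenvalue $a_i$. For small $B$, let $\lambda(B)$ be the nearby eigenvalue of $A+B^s$. The argument principle on a small circle around $a_i$, followed by integration by parts, gives
$$\lambda(B)-a_i=-\frac1{2\pi \mathrm i}\oint\log\det\big(I-(z-A)^{-1}B^s\big)dz=\frac1{2\pi \mathrm i}\oint\sum_{q\ge1}\frac1q\operatorname{tr}\big[((z-A)^{-1}B^s)^q\big]dz .$$

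For a permutation $\pi$, the derivative $\prod_j\partial_{j\pi(j)}$ at $B=0$ extracts the coefficient of $\prod_jB_{j\pi(j)}$ from the term $q=k$. Expand the trace as a sum over closed walks. A walk is connected, so the coefficient vanishes unless $\pi$ is a single $k$-cycle.

For a $k$-cycle, the coefficient in the trace is $2k\,2^{-k}\prod_j(z-a_j)^{-1}$. For $k\ge3$ it comes from $2k$ walks of weight $2^{-k}$, and for $k=2$ from two walks of weight $1/2$. There are $(k-1)!$ such cycles, each of sign $(-1)^{k-1}$. Taking the residue,
$$\det(\partial)\lambda(0)=\frac{(k-1)!}{2^{k-1}}\prod_{j\ne i}(a_j-a_i)^{-1}.$$
At $A=\operatorname{diag}(2,0,\dots,0,-1)$ both extreme eigenvalues are simple. Hence $\operatorname{sp}$ is smooth near $A$, and
$$\det(\partial)\operatorname{sp}(A)=-\frac{(k-1)!}{3\cdot2^{k-1}}\Big(1+\big(-\tfrac12\big)^{k-2}\Big)\ne0 .$$

b) Let $\gamma_k$ be the standard Gaussian density on $\mathbb R^{k\times k}$. Put $\phi=\operatorname{sp}*\gamma_k$ and $g=\det(\partial)\phi$. Gaussian convolution is injective on tempered distributions, so by a), $g$ is a nonzero real-analytic function.

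The function $g(Y)$ depends only on $Y^s$ and is invariant under orthogonal conjugation. Its lowest nonzero homogeneous Taylor term at $0$, say $\tau(Y)$, is therefore a polynomial in the traces $\operatorname{tr}[(Y^s)^j]$, $j\ge1$. Let $\tilde\tau$ be the same polynomial in these traces for $m\times m$ matrices, and let $\sigma_k$ be the sum of the principal $k\times k$ minors. Whenever $Q$ has orthonormal columns,
$$\tilde\tau(QYQ^\top)=\tau(Y),\qquad\sigma_k(QYQ^\top)=\det Y .$$

The map $A\mapsto Q^\top AQ$ sends $\gamma_m$ to $\gamma_k$, so $(\nu_k*\gamma_m)(A)=\mathbb E_Q\,\phi(Q^\top AQ)$. The chain rule now gives
$$\tilde\tau(\partial)\sigma_k(\partial)(\nu_k*\gamma_m)(0)=\tau(\partial)g(0)=\tau(\partial)\tau .$$
If $\tau=\sum_\beta c_\beta Y^\beta$, the right side is $\sum_\beta\beta!\,c_\beta^2>0$. So some principal minor of size $k$ does not annihilate $\nu_k$.

c) A nonzero seminorm is not a polynomial, so the support of its Fourier transform $\hat\nu$ contains a matrix $B\ne0$. The seminorm is invariant under translation by skew matrices and by multiples of $I$. Thus $B$ is symmetric and traceless, and has rank at least $2$. A $2\times2$ minor that is nonzero at $B$ cannot annihilate $\nu$.

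d) As in c), the support of $\hat\nu$ contains a nonzero symmetric matrix. It is also invariant under all rotations of the Euclidean space of symmetric matrices. It therefore contains a nonzero multiple of $I$, so $\det(\partial)\nu\ne0$. ∎

### A1.3 From random fields to minimax bounds

**Lemma A3.** *Let $D$ satisfy (1), with $\nu$ of depth at least $k\ge2$.*

*a) Theorem 2.3 holds with $d_D$ in place of $d_{\rm MSA}$, and with equality of laws on all $(k,r)$-thin sets in i).*

*b) Suppose the representations are observed on a random set, drawn independently of them, that is $(k,r)$-thin with probability at least $1/2$. For small $r$, every estimator of $d_D$ has worst-case error at least $cr^\alpha$, even when $\varphi^1=\mathrm{id}$.*

*Proof.* a) In each cell, with lower corner $p_0$, take an independent copy of $u_\pm$ from Lemma A1 and put
$$\varphi_\pm(p)=p+\eta r\,u_\pm\big((p-p_0)/r\big),\qquad\eta=c_0r^\alpha .$$
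These maps are smooth, since they equal the identity near the cell boundaries. They satisfy $\|J-I\|_{\rm op}\le C\eta$ and
$$\|J(p)-J(p')\|_{\rm op}\le C\eta\min(1,|p-p'|/r)\le Cc_0|p-p'|^\alpha .$$
Hence $\varphi_\pm\in\mathcal R$ for a small constant $c_0$. Their laws agree on thin sets by Lemma A1 and independence across cells.

The pullback metric is $I+2\eta(\nabla u_\pm)^s+O(\eta^2)$. By (1), $d_D(\mathrm{id},\varphi_\pm)/\eta$ differs by a uniform $o(1)$ from the average of $r^{-m}$ independent copies of the bounded variable $\int\nu(\nabla u_\pm)$. The law of large numbers gives the limits $a_\pm=c_0\,\mathbb E\int\nu(\nabla u_\pm)$, which are distinct.

b) Take $\varphi^1=\mathrm{id}$ and $\varphi^2=\varphi_\pm$. The two laws of the data agree conditionally on any thin observation set, so their total variation distance is at most $1/2$.

Put $\Delta=|a_+-a_-|$. The two events $\{|r^{-\alpha}\hat d-a_\pm|<\Delta/2\}$ are disjoint, so their probabilities under the respective laws sum to at most $3/2$. For one sign, the event therefore fails with probability at least $1/4$. By a), for small $r$ we have $|r^{-\alpha}d_D-a_\pm|\le\Delta/4$ with probability at least $7/8$. For that sign the expected error is at least $\Delta r^\alpha/32$, and the worst-case error is no smaller. ∎

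Appending zero coordinates gives the same bounds at any prescribed widths of at least $m$.

*Proof of Theorem 2.3.* Apply Lemma A3a with $k=m$, using Lemma A2a. ∎

*Proof of the lower bounds in Theorems 2.2, 2.5 and 2.6 and Proposition 3.3.* Take $1/r=\lceil N^{(k+1)/(km)}\rceil$. The probability that some cell contains $k+1$ stimuli is at most
$$\binom N{k+1}r^{mk}\le\frac1{(k+1)!}\le\frac12 .$$
Lemma A3b thus gives $\mathcal E_N(d_D)\ge cN^{-\alpha(k+1)/(km)}$ whenever $\nu$ has depth at least $k$.

Lemma A2 supplies depth at least $k$ for $D_k$, and depth at least $m$ for the spectral ratio, the Hilbert metric and the AIRM. In Theorem 2.6, scale invariance gives $\nu(I)=0$, so Lemma A2c supplies depth at least $2$. The attainment claim in that theorem is the case $k=2$ of Theorem 2.5. ∎

*Proof of the lower bound in Proposition 3.1.* Take $1/r=\lceil(2N)^{1/m}\rceil$, so that at least half of the cells contain no stimulus. Fix a smooth compactly supported field $u$ with $\int\operatorname{sp}(\nabla u)>0$. Insert it in those cells only, scaled as in Lemma A3. The resulting $\varphi\in\mathcal R$ produces the same data as the identity, while $d_{\rm MSA}(\mathrm{id},\varphi)\ge cr^\alpha$. ∎

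*Proof of Proposition 3.2.* Take $1/r=\lceil N^{1/(m-2s-1)}\rceil$ and $t=\lfloor m/(s+1)\rfloor+1$. Any $t-1$ of the simplices have at most $m$ vertices in total, so they lie in a hyperplane. The observed set is therefore $(m,r)$-thin unless some cell meets $t$ simplices.

The barycentric weights have an $r$-net of size at most $Cr^{-s}$. For fixed weights, the convex combination of the random vertices has density at most $(s+1)^m$, because one weight is at least $1/(s+1)$. If a simplex meets a cell, one of its net points lies within $Cr$ of the cell. This has probability at most $Cr^{m-s}$.

The probability that some cell meets $t$ simplices is thus at most
$$r^{-m}(CNr^{m-s})^t\le C^tr^{t(s+1)-m},$$
which tends to $0$. Apply Lemma A3b with $k=m$. ∎

## A2 Upper bounds

We prove the upper bound in Theorem 2.5, which contains that of Theorem 2.2. Proposition 3.3 is handled at the same time, with $k=m$.

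### A2.1 Simplices and smoothing

Stack the two representations as $\varphi=(\varphi^1,\varphi^2)$, and let $J$ now denote the Jacobian of $\varphi$. For a matrix $Y$ with $k$ columns and corresponding row blocks $Y^1,Y^2$, put
$$F(Y)=d_{\rm SR}\big(Y^{1\top}Y^1,\,Y^{2\top}Y^2\big).$$
For Proposition 3.3, use the Hilbert metric or the AIRM here instead.

Let $\mathcal S\subset\mathbb R^{m\times k}$ be the set of matrices with all singular values in $[1/2,1]$. Let $|\mathcal S|$ be its volume and $\mu$ its uniform probability measure. The column span of $S\sim\mu$ is a uniform $k$-plane, and generalised eigenvalues do not depend on the basis of that plane. The target is therefore
$$d=\int_{\mathcal M}\int F(J(p)S)\,d\mu(S)\,dp .$$

Let $\mathcal K$ be the set of $Y$ whose two blocks have all singular values in $[1/(4L),2L]$. It contains the ball of radius $1/(4L)$ around every $J(p)S$.

**Lemma A4.** *For $0<\delta\le1$ there is a smooth function $F^\delta$ of the two Gram matrices such that, on $\mathcal K$,*
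$$|F^\delta-F|\le C\delta,\qquad|\nabla F^\delta|\le C,\qquad\|\nabla^2F^\delta\|_{\rm op}\le C/\delta .$$
*If $k=2$, we may also require that $F^\delta=0$ where $F\le\delta$, and $F^\delta=F$ where $F\ge2\delta$.*

*Proof.* Write $G,G'$ for the Gram matrices and $M=G'^{-1/2}GG'^{-1/2}$. On $\mathcal K$, the matrices $M$ and $M^{-1}$ stay in a compact set of $k\times k$ SPD matrices. Their first two derivatives in $Y$ are bounded independently of the widths. It suffices to bound derivatives in $M$.

Suppose first that $k=2$ or that the distance is the AIRM. Then $F=\theta(|z(M)|)$, with $z$ and $\theta$ smooth, $\theta(0)=0$ and $\theta'>0$:

- for the AIRM, $z=\log M$ and $\theta(t)=t$;
- for $k=2$, $z$ is the traceless part of $\log M$, with $\theta(t)=1-e^{-t/\sqrt2}$ for the spectral ratio and $\theta(t)=\sqrt2\,t$ for the Hilbert metric.

Where $F>0$, it follows that $|\nabla F|\le C$ and $\|\nabla^2F\|_{\rm op}\le C/F$. Take $F^\delta=F\,\xi(F/\delta)$, where $\xi$ is smooth, equal to $0$ on $[0,1]$ and equal to $1$ on $[2,\infty)$. All the claims follow from the chain rule.

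In the remaining cases, $F$ is a smooth function of $\log\lambda_{\max}(M)+\log\lambda_{\max}(M^{-1})$. Replace $\log\lambda_{\max}$ by $f(M)=q^{-1}\log\operatorname{tr}M^q$, where $q=\lceil1/\delta\rceil+1$. Each replacement has error at most $q^{-1}\log k$. In a symmetric direction $Z$,
$$f'[Z]=\frac{\operatorname{tr}(M^{q-1}Z)}{\operatorname{tr}M^q},\qquad f''[Z,Z]=\sum_{a+b=q-2}\frac{\operatorname{tr}(M^aZM^bZ)}{\operatorname{tr}M^q}-q\,f'[Z]^2 .$$
These are bounded in absolute value by $|Z|/\lambda_{\min}(M)$ and $2q|Z|^2/\lambda_{\min}(M)^2$, as required. ∎

Letting $\delta\to0$ shows that $F$ is $C$-Lipschitz along segments in $\mathcal K$.

### A2.2 The estimator

We use $2N$ stimuli, which affects only the constants. Half give a preliminary fit and half are used for U-statistics.

**Scales.** Put
$$h=N^{-1/m},\quad r_0=h^{1+1/k},\quad\epsilon=r_0^\alpha,\quad r_j=2^jr_0,\quad\delta_j=2^{\alpha kj}\epsilon,\quad\omega_j=2^{-\alpha(k-2)j}.$$
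The goal is an error of order $\epsilon$. Let $K$ be the largest integer with $r_K\le h$. Then $\delta_K\le1$ and
$$\delta_K\asymp h^{-\alpha}\epsilon=h^{\alpha/k}.$$
Since $N^{k+1}r_0^{mk}=1$ and $k(m-2\alpha)\ge2\alpha(k-2)$,
$$\frac{r_j^{2\alpha}}{\delta_j}=\epsilon\,\omega_j,\qquad\frac{\delta_j^2}{N^{k+1}r_j^{mk}}=\epsilon^2\,2^{-k(m-2\alpha)j}\le\epsilon^2\omega_j^2 .\tag{A1}$$
Define $F_j=F^{\delta_j}-F^{\delta_{j+1}}$ for $0\le j<K$, and $F_K=F^{\delta_K}$. These functions are even in $Y$, and their sum is $F^\epsilon$.

**Finite differences.** Let $s_1,\dots,s_k$ be the columns of $S\in\mathcal S$. For $p\in\mathcal M_j:=[r_j,1-r_j]^m$ and $r=\pm r_j$, let $Y_r(p,S)$ have columns $r^{-1}[\varphi(p+rs_i)-\varphi(p)]$. Column $i$ of $Y_r(p,S)-J(p)S$ is
$$\int_0^1[J(p+trs_i)-J(p)]\,s_i\,dt .\tag{A2}$$

Let $\mathcal B_j(p,S)$ be the open ball of radius $C_1r_j^\alpha$ around $J(p)S$. For a large constant $C_1$, it contains $Y_{\pm r_j}(p,S)$ and every $J(p+y)S$ with $|y|\le r_j$, whenever these are defined. For large $N$, all these balls lie in $\mathcal K$.

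**Supports of the pieces.** There are sets $E_j\subset\mathcal M\times\mathcal S$, of measure $e_j$ under $dp\,d\mu$, such that $F_j$ vanishes on $\mathcal B_j(p,S)$ whenever $(p,S)\notin E_j$, and
$$\sum_{j=0}^K\omega_je_j\le C .\tag{A3}$$
For $k\ge3$, take every $E_j$ to be the whole space, since $\omega_j$ decays geometrically.

For $k=2$ and $j<K$, Lemma A4 shows that $F_j$ vanishes unless $\delta_j<F<2\delta_{j+1}$. On $\mathcal B_j(p,S)$, the function $F$ varies by at most $Cr_j^\alpha=C2^{-\alpha j}\delta_j$. This is at most $\delta_j/2$ for all $j\ge j_0$, where $j_0$ is a constant. For $j_0\le j<K$ we may thus take
$$E_j=\{(p,S):\ \delta_j/2\le F(J(p)S)\le3\delta_{j+1}\},$$
and for the other $j$ we take the whole space. The $\delta_j$ grow geometrically, so each $(p,S)$ belongs to boundedly many $E_j$. This proves (A3).

**Preliminary fit.** Divide $\mathcal M$ into cubes of side $a=1/\lceil h^{-1/k}\rceil$. In each cube, consider the subcubes of side $a/(8m)$ at its lower corner and at the $m$ adjacent corners. All these subcubes contain a stimulus from the first half of the sample, except with probability at most
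$$Ca^{-m}e^{-cNa^m}=o(\epsilon),$$
since $Na^m\asymp N^{1-1/k}$. On that exceptional event, output $0$.

Otherwise, choose one stimulus from each of the $m+1$ subcubes of a cube. Their edge matrix is within $a/4$ of $aI$ in operator norm. The affine interpolant of $\varphi$ at these points therefore has a Jacobian $\hat J$ with $|\hat J-J|\le Ca^\alpha$ throughout the cube. So $\hat f(p,S)=F(\hat J(p)S)$ satisfies
$$|\hat f(p,S)-F(J(p)S)|\le Ca^\alpha\le C\delta_K .$$
The same interpolation on a regular grid of spacing $a\asymp h$, followed by integration of $\hat f$, proves the upper bound in Proposition 3.1.

From now on we condition on a successful preliminary fit. Set
$$g_j(p,S,Y)=F_j(Y)\quad(j<K),\qquad g_K(p,S,Y)=F_K(Y)-\hat f(p,S).$$
By Lemma A4 and $r_K^\alpha\le\delta_K$,
$$|g_j(p,S,Y)|\le C\delta_j\mathbf 1_{E_j}(p,S)\qquad\text{for }Y\in\mathcal B_j(p,S).\tag{A4}$$

**Definition of the estimator.** For points $x_0,\dots,x_k\in\mathcal M$, let $S_j$ have columns $(x_i-x_0)/r_j$. Put
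$$H_j(x_0,\dots,x_k)=\frac{g_j\big(x_0,S_j,Y_{r_j}(x_0,S_j)\big)}{|\mathcal S|\,r_j^{mk}}\quad\text{if }x_0\in\mathcal M_j\text{ and }S_j\in\mathcal S,$$
and $H_j=0$ otherwise. Given $\hat f$, this uses only the responses at $x_0,\dots,x_k$.

Let $U$ be the average of $H=\sum_jH_j$ over all ordered $(k+1)$-tuples of distinct stimuli in the second half of the sample. The estimator is
$$\hat d=\iint\hat f\,d\mu\,dp+U .$$

### A2.3 Bias

A change of variables gives
$$\mathbb EH_j=\int_{\mathcal M_j}\int g_j\big(p,S,Y_{r_j}(p,S)\big)\,d\mu\,dp .$$
Also $\hat f+\sum_jg_j(p,S,JS)=F^\epsilon(JS)$, whose integral is $d+O(\epsilon)$. By (A4), restricting term $j$ to $\mathcal M_j$ changes its integral by at most $Cr_j\delta_j$. These changes sum to at most $Ch\delta_K\le Ch^{1-\alpha}\epsilon\le C\epsilon$. Therefore
$$|\mathbb E\hat d-d|\le C\epsilon+\sum_j|b_j|,\qquad b_j=\int_{\mathcal M_j}\int\big[F_j(Y_{r_j})-F_j(JS)\big]\,d\mu\,dp .$$

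We have $Y_{-r}(p,S)=-Y_r(p,-S)$, the measure $\mu$ is symmetric, and $F_j$ is even. In $b_j$ we may therefore replace $F_j(Y_{r_j})$ by $\frac12[F_j(Y_{r_j})+F_j(Y_{-r_j})]$. Expand both terms around $J(p)S$. By Lemma A4, the Taylor remainders contribute at most $Ce_jr_j^{2\alpha}/\delta_j$.

For the linear term, fix $S$, $i$ and $t\in[0,1]$, and put $y=tr_js_i$. Let $\beta(p)$ be column $i$ of $\nabla F_j(J(p)S)$, and let $\Delta(p)=[J(p+y)-J(p)]s_i$. By (A2), the linear term is obtained by summing over $i$, and averaging over $S$ and $t$, one half of
$$\int_{\mathcal M_j}\langle\beta(p),\Delta(p)-\Delta(p-y)\rangle\,dp .$$
Translating the second summand by $y$ turns this integral into
$$\int_{\mathcal M_j\cap(\mathcal M_j-y)}\langle\beta(p)-\beta(p+y),\Delta(p)\rangle\,dp+O(r_j^{1+\alpha}).$$
The error term arises from a set of volume $O(r_j)$, on which $|\beta|\le C$ and $|\Delta|\le Cr_j^\alpha$.

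Both $J(p)S$ and $J(p+y)S$ lie in $\mathcal B_j(p,S)$, so
$$|\beta(p)-\beta(p+y)|\le C\delta_j^{-1}r_j^\alpha\,\mathbf 1_{E_j}(p,S).$$
It follows from (A1) that
$$|b_j|\le C\epsilon\,\omega_je_j+Cr_j^{1+\alpha}.$$
Finally, (A3) and $\sum_jr_j^{1+\alpha}\le Ch^{1+\alpha}\le C\epsilon$ give $|\mathbb E\hat d-d|\le C\epsilon$.

### A2.4 Variance

Let $x_0,\dots,x_k$ be independent and uniform. For $I\subset\{0,\dots,k\}$, write $H^I=\mathbb E[H\mid x_i,\ i\in I]$, and similarly $H_j^I$.

A fraction $O(N^{-l})$ of pairs of sample tuples share exactly $l$ stimuli. Disjoint tuples are independent. For the other pairs, condition on the shared stimuli and apply Cauchy–Schwarz. This gives the standard bound
$$\operatorname{Var}U\le C\sum_{I\ne\varnothing}N^{-|I|}\,\|H^I\|_{L^2}^2 .\tag{A5}$$

Suppose first that $l=|I|\le k$. By (A4), $|H_j|\le C\delta_jr_j^{-mk}$, and $H_j$ vanishes unless all its arguments are within $2r_j$ of each other. Integrating out $k+1-l$ arguments gives $|H_j^I|\le C\delta_jr_j^{-m(l-1)}$. The support of $H_j^I$ has measure at most $Cr_j^{m(l-1)}$. Hence
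$$N^{-l}\|H_j^I\|_{L^2}^2\le C\,\frac{\delta_j^2}{N^{k+1}r_j^{mk}}\,(Nr_j^m)^{k+1-l}\le C\epsilon^2\,2^{-m(K-j)},$$
by (A1) and $Nr_j^m\le2^{-m(K-j)}$. The triangle inequality in $L^2$ yields $N^{-l}\|H^I\|_{L^2}^2\le C\epsilon^2$.

Now suppose that $|I|=k+1$. Where $H_j\ne0$, the edge matrix $[x_i-x_0]_i$ has all singular values in $[r_j/2,r_j]$. The $H_j$ thus have disjoint supports, up to null sets. By (A4), (A1) and (A3),
$$N^{-k-1}\|H\|_{L^2}^2\le C\sum_j\frac{\delta_j^2\,e_j}{N^{k+1}r_j^{mk}}\le C\epsilon^2\sum_j\omega_j^2e_j\le C\epsilon^2 .$$

So (A5) gives $\operatorname{Var}U\le C\epsilon^2$. Together with the bias bound, the expected error is at most $C\epsilon$ conditionally on any successful preliminary fit. Failure of that fit contributes $o(\epsilon)$, because $d$ is bounded on $\mathcal R$. Uniformly over $\varphi^1,\varphi^2\in\mathcal R$, we conclude that
$$\mathbb E|\hat d-d|\le C\epsilon=CN^{-\alpha(k+1)/(km)} .$$
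This completes the proofs of Theorems 2.2 and 2.5 and Proposition 3.3. ∎
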